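# Tight Bounds for Compiling Multi-Class Bayesian Network Classifiers along Block Orderings

Claude

*Autonomous unpublished manuscript*

## Abstract

Shih, Choi, and Darwiche (2019) compile a Bayesian network classifier into an ordered decision diagram by testing blocks of features in order, moving away from the class variable. With $n$ binary features, bounded blocks, binary splitting variables and two classes, their diagrams have $O(2^{n/2})$ nodes. For more classes their guarantee is $O(2^n)$. We determine how far it can be improved. For fixed $k,h\ge2$, with $k$ classes, splitting variables of at most $h$ states and bounded blocks, the worst-case size in their order is $\Theta(2^{(1-1/D)n})$. Here $D=h\min(k-1,h)$, except that $D=3$ when $(k,h)=(3,2)$. With binary splitting variables, three classes therefore cost $2^{2n/3}$ and four or more cost $2^{3n/4}$, however equivalent subclassifiers are detected. If the blocks are tested in the opposite order, the worst case is $\Theta(2^{(1-1/h)n})$ for every fixed $k$. For binary splitting variables, we extend equivalence intervals to any number of classes in this direction and recover the two-class running time. Our lower bounds concern these two directions, not the best variable order.

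## 1 Introduction

An ordered decision diagram (ODD) for a classifier makes it possible to explain its decisions and check its properties efficiently. The main cost lies in obtaining the diagram, so it is important to know which compilation guarantees are attainable.

Chan and Darwiche (2003) introduced *equivalence intervals* to compile two-class naive Bayes classifiers with $n$ binary features into ODDs of size $O(2^{n/2})$. They also suggested regions of dimension $k-1$ for naive Bayes classifiers with $k$ classes. Shih, Choi, and Darwiche (2018) treated two-class latent trees. The same authors later handled arbitrary structures through *block orderings*, in which a splitting variable separates the remaining features from the class and the features already tested (Shih, Choi, and Darwiche 2019). Their multi-class bound is $O(2^n)$, and they left the multi-class generalization of equivalence intervals as future work. Zhang and Darwiche (2026) gave a multi-class compiler into circuits that is much faster in experiments, with a worst-case size bound of $O(n2^n)$.

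We show that the answer to this open problem depends on the direction of compilation. In the original, *forward* direction, no equivalence test can recover the two-class bound. With binary splitting variables and four classes, an ODD may need $\Omega(2^{3n/4})$ nodes, even when each block is one feature and the network has treewidth two. In the *backward* direction, a single interval per node suffices for binary splitting variables, whatever the number of classes. Table 1 lists some of the exponents that we obtain.

**Table 1:** The exponent $\alpha$ in the worst-case size $\Theta(2^{\alpha n})$, for binary features, bounded blocks, a fixed number $k$ of classes, and splitting variables with at most $h$ states.

| | forward, $k=2$ | forward, $k=3$ | forward, $k=4$ | forward, $k\ge5$ | backward, $k\ge2$ |
|---|---|---|---|---|---|
| $h=2$ | 1/2 | 2/3 | 3/4 | 3/4 | 1/2 |
| $h=3$ | 2/3 | 5/6 | 8/9 | 8/9 | 2/3 |
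| $h=4$ | 3/4 | 7/8 | 11/12 | 15/16 | 3/4 |

The case $k=h=2$ was known. Two-class naive Bayes classifiers express all linear threshold functions, which can require $\Omega(2^{n/2})$ nodes in a prescribed order (Hosaka et al. 1997). For those functions, reversing the order changes the size by at most $n-1$ (Takenaga, Kaneda, and Yajima 1996), so they do not reveal the role of direction.

Section 2 reviews block orderings, and Section 3 expresses classifiers as matrix products. Section 4 derives an exact exponent from the geometry of the class boundaries. Sections 5 and 6 treat the two directions, and Section 7 concludes. Proofs appear in the Appendix.

## 2 Background

### Classifiers and Decision Diagrams

A *classifier* is a Bayesian network with a class variable $C$, whose states are $1,\dots,k$, and binary features $\mathbf X=\{X_1,\dots,X_n\}$. We assume that every instance $\mathbf x$ has positive probability. For a vector $\nu$, let $\mathrm{top}(\nu)$ be the least index of a largest entry. The *decision function* is

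$$F(\mathbf x)=\mathrm{top}\big(\Pr(1,\mathbf x),\dots,\Pr(k,\mathbf x)\big).$$

An ODD is a rooted acyclic graph whose internal nodes test features, in a common order along all paths, and whose sinks are labeled with classes (Bryant 1986; Bahar et al. 1997). Its size is its number of nodes. We write $\mathbf 1$ for the all-ones column vector and $e_j$ for the $j$-th unit column vector.

### Block Orderings

The next definition is due to Shih, Choi, and Darwiche (2019), who state it for $h=2$.

**Definition 1** *Let $(\mathbf X_1,\dots,\mathbf X_m)$ partition the features into nonempty blocks. Put $\mathbf U_i=\mathbf X_1\cup\dots\cup\mathbf X_i$ and $\mathbf V_i=\mathbf X\setminus\mathbf U_i$. The sequence is an **$h$-ary block ordering** if, for each $0<i<m$, some non-feature variable $H_i$ with at most $h$ states d-separates $\mathbf V_i$ from $C$ and $\mathbf U_i$. We call $H_i$ a **splitting variable**.*

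Our upper bounds use only the resulting identity

$$\Pr(c,\mathbf u,\mathbf v)=\sum_j \Pr(c,\mathbf u,H_i{=}j)\,\Pr(\mathbf v\mid H_i{=}j).\tag{1}$$

They therefore also cover splitting sets with at most $h$ joint states. We write $p_i=2^{|\mathbf X_i|}$ and $P=\sum_i p_i$.

The *forward size* of a classifier is the size of its smallest ODD that tests the blocks in the order $1,\dots,m$. The *backward size* uses the order $m,\dots,1$. Let $f_i$ count the distinct functions $F(\mathbf u,\cdot)$ as $\mathbf u$ ranges over instantiations of $\mathbf U_i$. Let $b_i$ count the distinct functions $F(\cdot,\mathbf v)$ as $\mathbf v$ ranges over instantiations of $\mathbf V_i$. Distinct functions need distinct nodes, and each function can be expanded by a full decision tree on the next block. Hence

$$\max_i f_i\le\text{forward size}\le 2\sum_{i=1}^m p_if_{i-1},\qquad \max_i b_i\le\text{backward size}\le 2\sum_{i=1}^m p_ib_i.\tag{2}$$

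## 3 Classifiers as Matrix Products

A block ordering yields a linear recursion of dimension $h$, whatever the structure inside the blocks. The vectors below play the role of the likelihood messages of Pearl (1988). The proof uses the basis selection familiar from weighted automata (Schützenberger 1961).

**Lemma 1** *Given an $h$-ary block ordering, there are real matrices $G_i(\mathbf x_i)$, of size $k\times h$ for $i=1$ and $h\times h$ otherwise, and nonnegative, nonzero vectors $\mu_i(\mathbf v)$, indexed by instantiations of $\mathbf V_i$, such that*

$$\mu_m=e_1,\qquad \mu_{i-1}(\mathbf x_i\mathbf v)=G_i(\mathbf x_i)\,\mu_i(\mathbf v),\qquad \mu_0(\mathbf x)=\big(\Pr(c,\mathbf x)\big)_{c=1}^k .$$

*For fixed $h$, the matrices can be found with $O(kp_1+P)$ inference calls and arithmetic operations.*

Our lower bounds use networks in which such a product is explicit.

**Definition 2** *A **chain classifier** has a path $C\to H_0\to\dots\to H_n$, where each $H_i$ has $h$ states, and each feature $X_i$ is a leaf with parents $H_{i-1}$ and $H_i$. Both values of $X_i$ must be possible in each state of $H_{i-1}$. The **head** of the classifier is the $k\times h$ matrix $A=\Pr(C,H_0)$, with rows $a_1,\dots,a_k$.*

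A chain classifier has treewidth two. Unless stated otherwise, we use its $h$-ary block ordering $(\{X_1\},\dots,\{X_n\})$. If $M_i(x)$ has entries $\Pr(X_i{=}x,H_i{=}j'\mid H_{i-1}{=}j)$, then

$$F(\mathbf x)=\mathrm{top}\big(A\,M_1(x_1)\cdots M_n(x_n)\,\mathbf 1\big).\tag{3}$$

Call a pair $M(0),M(1)$ *admissible* if both matrices are nonnegative, neither has a zero row, and their sum is row-stochastic. Any admissible pairs define a chain classifier. The table of $H_i$ is $M_i(0)+M_i(1)$, and the table of $X_i$ is the entrywise ratio of $M_i(x)$ to that sum, with $0/0$ read as $1/2$. Admissible matrices map positive vectors to positive vectors.

## 4 Walls between Classes

The head divides the positive vectors $z$ into regions according to $\mathrm{top}(Az)$. Observing the first features replaces $A$ by a product $AM$, which moves the boundaries of these regions. The forward size is governed by the number of independent ways in which the boundaries can move.

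**Definition 3** *A head with $k\ge2$ rows is **proper** if each class $c$ is the only maximizer of $a_cz$ for some $z>0$. Classes $c<c'$ are **adjacent** if, for some $z>0$, they are exactly the two maximizers. The set of such $z$ is their **wall**, and the row vector $a_c-a_{c'}$ is its **normal**.*

**Definition 4** *Let $g$ be the dimension of the span of the normals of a proper head $A$. Let $q$ be the largest number of nonempty parts into which the normals can be partitioned so that the spans of the parts form a direct sum. The **wall dimension** of $A$ is*

$$d(A)=hg-q.$$

In matroid terms, $g$ is the rank of the normals and $q$ is their number of connected components (Oxley 2011).

For example, take $h=2$ and rows proportional to

$$(1,7),\quad(4,6),\quad(6,4),\quad(7,1).\tag{4}$$

The walls lie at the ratios $z_1/z_2=1/3$, $1$ and $3$. The first two rows alone give $g=q=1$, so $d=1$. The first three give $g=q=2$, so $d=2$. All four give three pairwise non-parallel normals in the plane, so $g=2$, $q=1$ and $d=3$. Further walls do not increase $d$. This is because a $2\times2$ matrix acts on the ratio by a fractional linear map, which is determined by the images of three points.

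**Theorem 1** *Fix a proper head $A$ and let $d=d(A)$.*

1. *Every chain classifier with head $A$ and $n$ features has forward size $O(2^{dn/(d+1)})$.*
2. *For every $n>2d$, some chain classifier with head $A$ has $f_\ell=2^\ell$ for an integer $\ell\ge dn/(d+1)-2d$. If $A$ is rational, its parameters can be rationals with $O(n)$ bits each.*

The wall dimension thus gives the exact worst-case exponent for each proper head. In the hard example, the first features encode $d$ integers, each of which displaces the walls slightly in its own direction. The next features encode one more integer. The last features select a point on a wall, and the decision at that point compares one of the first $d$ integers with the extra one. A forward diagram learns the selected point last, so it must remember all $d$ integers.

## 5 Compiling Forward

We now maximize over heads, and extend the upper bound from chains to arbitrary networks. Define

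$$D(k,h)=\begin{cases}3&\text{if }(k,h)=(3,2),\\ h\min(k-1,h)&\text{otherwise.}\end{cases}$$

**Theorem 2** *Fix $k,h\ge2$ and $\beta\ge1$. Among classifiers with $n$ binary features, $k$ classes and an $h$-ary block ordering with at most $\beta$ features per block, the largest forward size is $\Theta(2^{(1-1/D(k,h))n})$. Chain classifiers attain the lower bound.*

The exception has a geometric cause. When $h\ge3$, up to $h+1$ classes can be pairwise adjacent. When $h=2$, the regions lie along a line, so the outer two of three classes cannot be adjacent.

One might try to escape the lower bound by choosing larger blocks. The compiler of Shih, Choi, and Darwiche (2019) expands each subclassifier missing from its cache over all instantiations of the next block. Even with a perfect equivalence test, it therefore generates $\sum_i p_if_{i-1}$ subclassifiers.

**Corollary 1** *For the classifiers of Theorem 1(2), every block ordering in the sense of Definition 1, with blocks of any size, satisfies $\sum_ip_if_{i-1}\ge2^\ell$.*

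With the head (4), this compilation scheme therefore takes time $\Omega(2^{3n/4})$ for every block ordering and every sound equivalence test.

Compiling a separate forward diagram for each class does not restore the two-class bound either. For the first three rows of (4), both walls border class 2. The proof of Theorem 1 then applies unchanged to the Boolean function "$F(\mathbf x)=2$", whose forward size is $\Omega(2^{2n/3})$.

## 6 Compiling Backward

In the backward direction, the tested features are summarized by the vector $\mu_i(\mathbf v)$. Its dimension does not depend on the number of classes.

**Theorem 3** *Fix $h\ge2$ and $\beta\ge1$. A classifier with $n$ binary features, $k$ classes and an $h$-ary block ordering with at most $\beta$ features per block has backward size $O((k^22^n)^{1-1/h})$. For every $k\ge2$, some chain classifiers have backward size $\Omega(2^{(1-1/h)n})$.*

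### Multi-Class Equivalence Intervals

Now let $h=2$, and allow blocks of any size. For a nonnegative, nonzero $\mu\in\mathbb R^2$, let $\mathrm{dir}(\mu)$ be its first entry divided by the sum of its entries. For $s\in[0,1]$, put $\langle s\rangle=(s,1-s)^\top$. For an interval $J\subseteq[0,1]$, let $\mathrm{cone}(J)$ be the set of positive multiples of the vectors $\langle s\rangle$ with $s\in J$. Each end of an interval may be open or closed.

Once the untested features are fixed, each class wins on an interval of directions. The directions that induce a given function of those features therefore form an interval too. Algorithm 1 propagates these intervals in the manner of Chan and Darwiche (2003). It keeps one cache for each partial instantiation of a block, which also allows sharing inside large blocks. The initial call is `compile`$(m,\emptyset,e_1)$.

**Algorithm 1** `compile`$(i,\mathbf x,\mu)$

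**input:** a block index $i$, an instantiation $\mathbf x$ of the tested features of block $i$, and $\mu=\mu_i(\mathbf v)$ for the values $\mathbf v$ of the later blocks

**output:** an ODD node over the untested features, and an interval

```
if x instantiates all of block i then
    if i = 1 then
        c ← top(G_1(x) μ)
        return (sink c, {s in [0,1] : top(G_1(x)⟨s⟩) = c})
    (node, J) ← compile(i−1, ∅, G_i(x) μ)
    return (node, {s in [0,1] : G_i(x)⟨s⟩ ∈ cone(J)})
if cache(i, x) holds a pair (node, J) with dir(μ) ∈ J then
    return (node, J)
X ← next feature of block i, in a fixed order
(node0, J0) ← compile(i, x ∪ {X=0}, μ)
(node1, J1) ← compile(i, x ∪ {X=1}, μ)
node ← new node testing X, with children node0 and node1
store (node, J0 ∩ J1) in cache(i, x) and return this pair
```

**Theorem 4** *Consider a $k$-class classifier with $n$ binary features and a 2-ary block ordering. Let $\beta$ be the size of its largest block, and let $\omega=\max_i\min(|\mathbf U_i|,|\mathbf V_{i-1}|)$. Algorithm 1 returns a backward ODD for $F$ with $S$ internal nodes, where*

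$$S\le kn2^{\omega}\qquad\text{and}\qquad S=O\big(\sqrt{k\,2^{n+\beta}}\big).$$

*With unit-cost arithmetic and time $T$ per inference call, compilation takes time $O((kp_1+P)T+(n+k)S)$. Moreover, $b_i\le(k-1)f_i+1$ for $0<i<m$.*

The two-class analysis of Shih, Choi, and Darwiche (2019) charges block $i$ with $p_i\min(2^{|\mathbf U_{i-1}|},2^{|\mathbf V_{i-1}|+1})$ nodes, and the largest of these charges is at least $2^\omega$. Theorem 4 therefore extends their size guarantee to $k$ classes, for every 2-ary block ordering, within a factor $O(kn)$. For fixed $k$ and bounded blocks, the time is $O(nT+n2^{n/2})$, which equals their bound for two-class ladders.

The last inequality of Theorem 4 holds for each individual classifier. At a block boundary, reversing the direction can multiply the number of subfunctions by at most $k$.

## 7 Conclusion

We determined the worst-case ODD size along a block ordering in both directions, for binary features, bounded blocks, and any fixed numbers of classes and splitting states. The forward exponent is set by the freedom of the class boundaries to move, and it exceeds the two-class exponent as soon as there are three classes. The backward exponent does not depend on the number of classes. For binary splitting variables, this gives a multi-class compiler based on equivalence intervals. We have not evaluated it experimentally.

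## A Proofs

We use one standard fact. For fixed $\delta\ge1$, any $N\ge1$ linear forms on $\mathbb R^\delta$ take $O(N^{\delta-1})$ sign vectors in $\{-,0,+\}^N$. Indeed, an arrangement of $N$ hyperplanes in $\mathbb R^{\delta-1}$ has $O(N^{\delta-1})$ faces (Edelsbrunner 1987), and every nonzero vector has a positive multiple with some coordinate equal to $\pm1$.

We also use, for $\gamma\ge1$ and $\delta\ge1$,

$$\sum_{j=0}^n\min\big(2^{n-j},(\gamma2^j)^\delta\big)=O\big((\gamma2^n)^{\delta/(\delta+1)}\big).\tag{5}$$

The two arguments of the minimum cross at the value $(\gamma2^n)^{\delta/(\delta+1)}$, and the terms decrease geometrically on both sides of the crossing.

**Proof of Lemma 1** We build lists $\Lambda_i$ of pairs $(c,\mathbf u)$, where $\mathbf u$ instantiates $\mathbf U_i$, and set $\mu_i(\mathbf v)=(\Pr(c,\mathbf u,\mathbf v))_{(c,\mathbf u)\in\Lambda_i}$. The list $\Lambda_0$ consists of the $k$ pairs $(c,\emptyset)$.

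For $0<i<m$, compute the vector $\Pr(c,\mathbf u\mathbf x_i,H_i)$ for each $(c,\mathbf u)\in\Lambda_{i-1}$ and each $\mathbf x_i$. These vectors have at most $h$ entries. Let $\Lambda_i$ list $h$ of the pairs $(c,\mathbf u\mathbf x_i)$, with repetition allowed, whose vectors span all the others. Express each computed vector as a combination of the chosen ones, and use the coefficients as row $(c,\mathbf u)$ of $G_i(\mathbf x_i)$. By (1), the same linear relation holds among the probabilities $\Pr(c,\mathbf u\mathbf x_i,\mathbf v)$ for every $\mathbf v$. This is the required recursion.

Finally, let every column of $G_m(\mathbf x_m)$ equal $\mu_{m-1}(\mathbf x_m)$. All the vectors $\mu_i(\mathbf v)$ are nonnegative. If one were zero, the recursion would give an instance of probability zero. The number of inference calls is $kp_1+h(p_2+\dots+p_m)$, and for fixed $h$ each is followed by a constant amount of arithmetic. □

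Theorem 1 rests on three more lemmas.

**Lemma 2** *For a proper head $A$ and $z>0$, the signs of $wz$ over all normals $w$ determine $\mathrm{top}(Az)$.*

**Proof** It suffices to show that if $c$ is not a maximizer at $z$, then some class adjacent to $c$ strictly beats it at $z$. The signs then determine the set of maximizers.

The rows of a proper head are distinct. No three are collinear, since the middle one could never be the only maximizer. Any three classes therefore tie on a subspace $Y$ of codimension two. Choose $y>0$ at which $c$ is the only maximizer, outside the finitely many proper subspaces $Y+\mathbb Rz$. No three classes tie on the segment from $y$ to $z$, except possibly at $z$.

Let $y'$ be the last point of this segment at which $c$ is a maximizer. It lies strictly between $y$ and $z$, and there $c$ ties with exactly one class $c'$. Thus $c$ and $c'$ are adjacent. The form $a_c-a_{c'}$ is positive at $y$ and zero at $y'$, so it is negative at $z$. □

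**Lemma 3** *For a proper head with wall dimension $d$, there are points $z_1,\dots,z_d$ on walls, with normals $w_1,\dots,w_d$, such that the functionals $E\mapsto w_tEz_t$ on $h\times h$ matrices are linearly independent. The points can be rational if the head is.*

**Proof** Consider all functionals $E\mapsto wEz$, where $z$ lies on a wall with normal $w$. Let $\mathcal K$ be their common kernel. A wall is a nonempty, relatively open subset of the hyperplane $wz=0$, so it spans that hyperplane. Hence $E\in\mathcal K$ exactly when, for each normal $w$, we have $wE=\lambda_w(E)\,w$ for a scalar $\lambda_w(E)$. Each $\lambda_w$ is a linear functional on $\mathcal K$.

Partition the normals by equality of these functionals. Choose $E^*\in\mathcal K$ on which distinct functionals take distinct values. Different parts lie in different left eigenspaces of $E^*$, so their spans form a direct sum. There are thus at most $q$ parts, and the map $E\mapsto(\lambda_w(E))_w$ has rank at most $q$. Its kernel consists of the matrices with $wE=0$ for all normals, a space of dimension $h(h-g)$. It follows that

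$$\dim\mathcal K\le h(h-g)+q=h^2-d.$$

So $d$ of the original functionals are independent. Independence survives small changes of the points, and rational points are dense in the walls of a rational head. □

The next lemma converts independent functionals into integer comparisons. Distances between vectors are in the maximum norm.

**Lemma 4** *Let row vectors $w_t$ and column vectors $z_t$, for $1\le t\le d$, satisfy $w_tz_t=0$. Suppose the functionals $E\mapsto w_tEz_t$ are linearly independent, and let $\theta>0$. For every $r\ge1$, there are a matrix $K$ and admissible pairs for $(d+1)r$ features, viewed as the bits of $r$-bit integers $y_0,\dots,y_d$, with the following property. Let $\Pi$ be the product, in any order, of the matrices selected by the bits, and put $\zeta_t=2^{(d+1)r}\,\Pi Kz_t$. Then*

- *$Kz_t$ and $\zeta_t$ are within $\theta$ of $z_t$;*
- *$w_t\zeta_t>0$ if $y_t\ge y_0$, and $w_t\zeta_t<0$ otherwise.*

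*For fixed rational $w_t,z_t$ and fixed $\theta$, the entries of $K$ and of the pairs can be rationals with $O(r)$ bits.*

**Proof** By independence, there are matrices $E_1,\dots,E_d$ and a number $\eta>0$ with $w_tE_tz_t=\eta$ and $w_tE_sz_t=0$ for $s\ne t$. Put $E_0=-(E_1+\dots+E_d)$. After scaling down these matrices and $\eta$, all entries of $E_0,\dots,E_d$ lie in $[-1,1]$.

Let $Q=\mathbf 1\mathbf 1^\top-hI$, $N=2^r$ and $L=6h(d+1)$. Put $\varepsilon=\kappa/N^2$, where $0<\kappa\le1/L$ will be chosen independently of $r$. To the bit of $y_s$ with weight $2^j$, assign

$$M(x)=\tfrac12\Big(I+\varepsilon2^j\big(Q+(2x-1)E_s\big)\Big).$$

The off-diagonal entries are nonnegative, and the diagonal entries are at least $(1-\varepsilon Nh)/2>0$. Since $Q\mathbf 1=0$, the sum $M(0)+M(1)=I+\varepsilon2^jQ$ is row-stochastic. The pair is therefore admissible. Define

$$K=I-\varepsilon\big((d+1)(N-1)Q+E_0\big).$$

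The matrix $2^{(d+1)r}\Pi K$ is a product of factors $I+\Delta$. The increments $\Delta$ belonging to $y_s$ sum to $\varepsilon\big((N-1)Q+(2y_s-N+1)E_s\big)$. Since $E_0+\dots+E_d=0$, the sum of all increments, including that of $K$, is

$$\Sigma=\varepsilon\sum_{s=1}^d(2y_s-2y_0+1)E_s.$$

In the maximum absolute row sum norm, $\|Q\|\le2h$ and $\|E_s\|\le h$. The norms of the increments therefore sum to at most $\rho=LN\varepsilon\le L\kappa\le1$. Expanding the product gives

$$2^{(d+1)r}\Pi K=I+\Sigma+R,\qquad\|R\|\le \exp(\rho)-1-\rho\le\rho^2=L^2\kappa\varepsilon.$$

Both $Kz_t$ and $\zeta_t$ are thus within $2L\kappa\|z_t\|_\infty$ of $z_t$. Since $w_tz_t=0$, we also have

$$\big|w_t\zeta_t-\varepsilon\eta(2y_t-2y_0+1)\big|\le L^2\kappa\varepsilon\,\|w_t\|_1\|z_t\|_\infty .$$

Choose a rational $\kappa$ so small that, for every $t$, the first bound is below $\theta$ and the second is below $\varepsilon\eta$. Neither condition involves $r$. The odd integer $2y_t-2y_0+1$ then determines the sign of $w_t\zeta_t$. For rational inputs the $E_s$ can be rational, and the bit bound follows from the formulas. □

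**Proof of Theorem 1** *Upper bound.* Fix $i$. Let $M$ be the product of the first $i$ matrices in (3), and let $z(\mathbf v)$ be the product of the remaining matrices with $\mathbf 1$. The vector $Mz(\mathbf v)$ is positive. By Lemma 2, the function $F(\mathbf u,\cdot)$ is determined by the signs of $wMz(\mathbf v)$ over all normals $w$ and all $\mathbf v$.

Partition the normals into $q$ parts as in Definition 4. Let the rows of $B_j$ be a basis for the span of part $j$, and let $g_j$ be its dimension. The quantities $wMz(\mathbf v)$ with $w$ in part $j$ are $O(2^{n-i})$ fixed linear forms in the $hg_j$ entries of $B_jM$. They take $O(2^{(n-i)(hg_j-1)})$ sign vectors. Since $\sum_j(hg_j-1)=d$, multiplying over the parts gives $f_i=O(2^{(n-i)d})$. Also $f_i\le2^i$, so (2) and (5) give the bound.

*Lower bound.* Take $w_t,z_t$ from Lemma 3, with $w_t=a_{c_t}-a_{c'_t}$. Walls are closed under positive scaling, so we may assume that all entries of $z_t$ are at most $1/(4d)$. Choose $\theta\le1/(4d)$ so small that every vector within $\theta$ of $z_t$ is positive and puts both $c_t$ and $c'_t$ strictly ahead of all other classes. Apply Lemma 4 with $r=\lfloor(n-d)/(d+1)\rfloor\ge1$.

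Arrange the chain as

$$\text{bits of }y_1,\ \dots,\ \text{bits of }y_d,\quad\text{bits of }y_0,\quad Z_1,\dots,Z_d,$$

followed by any leftover features, for which $M(0)=M(1)=I/2$.

To define the selector features $Z_t$, put $o_0=\mathbf 1$ and $o_t=o_{t-1}-Kz_t$. The entries of $Kz_t$ lie in $(0,1/(2d)]$, so those of $o_t$ are at least $1/2$. With entrywise division, assign to $Z_t$ the admissible pair

$$M(0)=\mathrm{diag}(o_t/o_{t-1}),\qquad M(1)=\tfrac1h\,\big((Kz_t)/o_{t-1}\big)\mathbf 1^\top .$$

Suppose $Z_t=1$ and the other selectors are 0. The matrices of $Z_1,\dots,Z_{t-1}$ multiply to $\mathrm{diag}(o_{t-1})$. The part of (3) that begins at $Z_1$ is therefore a positive multiple of $Kz_t$, and $F=\mathrm{top}(A\zeta_t)$. By Lemma 4 and the choice of $\theta$,

$$F=\begin{cases}c_t&\text{if }y_t\ge y_0,\\ c'_t&\text{otherwise.}\end{cases}$$

Take two different tuples $(y_1,\dots,y_d)$ and $(y'_1,\dots,y'_d)$, say with $y_t>y'_t$. Selecting $t$ and setting $y_0=y_t$ gives them different classes. Hence $f_\ell=2^\ell$ for

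$$\ell=dr\ge\frac{d(n-2d)}{d+1}\ge\frac{dn}{d+1}-2d.$$

For a rational head, each network parameter results from a bounded number of arithmetic operations on rationals with $O(n)$ bits. □

**Proof of Theorem 2** *Upper bound.* Fix $0<i<m$ and put $N=2^{|\mathbf V_i|}$. By Lemma 1, $F(\mathbf u,\cdot)$ is determined by the signs of the $O(N)$ quantities

$$(e_c-e_{c'})^\top G_1(\mathbf x_1)\cdots G_i(\mathbf x_i)\,\mu_i(\mathbf v).$$

We bound $f_i$ in three ways.

- The quantities are linear forms in the $(k-1)h$ entries obtained by subtracting the last row of $G_1\cdots G_i$ from its other rows. Hence $f_i=O(N^{(k-1)h-1})$.
- For each of the at most $2^\beta$ values of $\mathbf x_1$, they are linear forms in the $h^2$ entries of $G_2\cdots G_i$. Hence $f_i=O(N^{h^2-1})$.
- If $h=2$, sort the instantiations $\mathbf v$ by $\mathrm{dir}(\mu_i(\mathbf v))$. For fixed $\mathbf u$, the set of vectors $\mu$ yielding a given class is defined by strict or weak homogeneous linear inequalities. Each class therefore occupies a consecutive run of the list. The order and endpoints of the runs determine the function, so $f_i=O(N^{k-1})$.

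The first two bounds give $f_i=O(N^{D(k,h)-1})$ unless $(k,h)=(3,2)$, and the third covers that case. Since also $f_i\le2^n/N$, the claim follows from (2) and (5).

*Lower bound.* It suffices to find a proper head with at most $k$ classes and wall dimension $D(k,h)-1$. After applying Theorem 1, we can supply any missing classes with rows equal to half of an existing row, and renormalize. These classes are never chosen.

For $h=2$, use the first $\min(k,4)$ rows of (4).

For $h\ge3$, let $k'=\min(k,h+1)$. Up to a common normalization, take the rows $(\mathbf 1+e_c)^\top$ for $c\le\min(k',h)$. If $k'=h+1$, add the row $\frac75\mathbf 1^\top$. After subtracting a common term, class $c\le h$ scores $z_c$ and class $h+1$ scores $\frac25\sum_jz_j$.

This head is proper, since class $c\le h$ wins near $e_c$ and class $h+1$ wins at $\mathbf 1$. Moreover, all pairs of classes are adjacent. For $c,c'\le h$, take $z_c=z_{c'}=1$ and the other entries small. For $c$ and $h+1$, take $z_c=1$ and the other entries equal to $3/(2(h-1))$, which is less than 1.

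The normals have rank $g=k'-1$. Indeed, those among the first $\min(k',h)$ classes span a space of dimension $\min(k',h)-1$ and have entry sum zero, while a normal involving class $h+1$ has entry sum $1-2h/5\ne0$.

Finally, $q=1$. The three normals of any three classes sum to zero with suitable signs. If they did not all lie in one part, some part would contain exactly one of them, and directness of the sum would force that normal to vanish. So normals that share a class lie in the same part, and this links all the normals. The wall dimension is $h(k'-1)-1=D(k,h)-1$. □

**Proof of Corollary 1** Given $C$, any two features are d-connected, so $C$ cannot be a splitting variable. Given $H_j$, each of $X_1,\dots,X_j$ is d-connected to $C$, and any two of $X_{j+1},\dots,X_n$ are d-connected to each other. The only nonempty set that $H_j$ can split off is therefore $\{X_{j+1},\dots,X_n\}$. Hence every block ordering consists of consecutive segments of the chain, in their original order.

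Suppose the block containing $X_\ell$ is preceded by $s<\ell$ features. Their $2^s$ instantiations give distinct functions, since otherwise a common extension would contradict Theorem 1(2). The block has at least $2^{\ell-s}$ instantiations, so its term in the sum is at least $2^\ell$. □

**Proof of Theorem 3** For $0<i<m$, Lemma 1 shows that $F(\cdot,\mathbf v)$ is determined by the signs of at most $k^22^{|\mathbf U_i|}$ linear forms in $\mu_i(\mathbf v)\in\mathbb R^h$. Thus $b_i=O((k^22^{|\mathbf U_i|})^{h-1})$. Also $b_i\le2^{n-|\mathbf U_i|}$ and $b_m=1$. The upper bound follows from (2) and (5).

For the lower bound, two classes suffice, since others can be added as in the proof of Theorem 2. Take head rows proportional to $(\mathbf 1+e_1)^\top$ and $(\mathbf 1+e_h)^\top$. Let $d=h-1$, $w_t=(e_t-e_h)^\top$ and $z_t=z=\frac12\mathbf 1$. Then $w_tz=0$, and the functionals $E\mapsto w_tEz$ are independent because the $w_t$ are. For $n\ge2h$, apply Lemma 4 with $\theta=1/4$ and $r=\lfloor n/h\rfloor-1$.

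Arrange the chain as

$$Z_1,\dots,Z_d,\quad\text{bits of }y_0,\quad\text{bits of }y_1,\ \dots,\ \text{bits of }y_d,\quad Z,$$

followed by any leftover features, for which $M(0)=M(1)=I/2$. For $Z_t$, let $M(0)=I/2$ and let $M(1)$ be half the permutation matrix that exchanges states $1$ and $t$. For $Z$, let $M(1)=\mathrm{diag}(Kz)$ and $M(0)=I-M(1)$. All these pairs are admissible.

Set $Z=1$, $Z_t=1$ and the other selectors to 0. Then $\Pr(1,\mathbf x)-\Pr(2,\mathbf x)$ is a positive multiple of $w_t\zeta_t$, so $F=1$ exactly when $y_t\ge y_0$. As before, distinct tuples $(y_1,\dots,y_d)$ give distinct functions of $Z_1,\dots,Z_d$ and $y_0$. At the boundary after the bits of $y_0$, we get $b_i\ge2^{(h-1)r}=\Omega(2^{(1-1/h)n})$. □

**Proof of Theorem 4** For given $(i,\mathbf x)$ and any $\mu\in\mathbb R^2$, let $\Phi_\mu$ be the function $\mathrm{top}(G_1\cdots G_i\,\mu)$ of the untested features. It is unchanged by positive scaling of $\mu$. Call $\mu$ *reachable* if it equals $\mu_i(\mathbf v)$ for some $\mathbf v$. By Lemma 1, every call receives a reachable vector.

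*Correctness.* We claim that each call returns a node computing $\Phi_\mu$ and an interval $J$ such that

- (a) $\Phi_{\langle s\rangle}=\Phi_\mu$ for every $s\in J$;
- (b) $\mathrm{dir}(\mu')\in J$ for every reachable $\mu'$ with $\Phi_{\mu'}=\Phi_\mu$.

We argue by induction on the order in which calls return. There are four cases.

1. At a sink, $J$ is exactly the set of directions giving class $c$. It is cut out of $[0,1]$ by $k-1$ linear inequalities, so it is an interval.
2. At the end of a block $i>1$, the function of any vector $\nu$ equals the function of $G_i(\mathbf x)\nu$ at $(i-1,\emptyset)$. This gives (a). The matrix $G_i(\mathbf x)$ sends reachable vectors to reachable vectors, which are nonnegative and nonzero. This gives (b). The returned set is an interval because the cone over an interval is defined by three linear inequalities.
3. On a cache hit, property (a) of the stored pair shows that the current call has the same function as the stored one. Both properties carry over.
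4. At a new node, two functions agree exactly when their restrictions to $X=0$ and to $X=1$ agree. The intersection of the two intervals therefore has both properties.

The initial call thus returns an ODD for $F$.

*Size.* By (b), a cache miss occurs only for a function that is new to that cache. By (a), the intervals within a cache are then disjoint.

Suppose that $j\ge1$ features are untested at $(i,\mathbf x)$, and sort the reachable vectors by direction. For each of the $2^j$ instantiations of the untested features, every class occupies a consecutive run, so the decision changes at most $k-1$ times. The cache therefore holds at most $(k-1)2^j+1\le k2^j$ nodes. It also holds at most $2^{|\mathbf V_i|}$ nodes.

The number $j$ determines $i$, and there are $2^{|\mathbf U_i|-j}$ choices of $\mathbf x$. So the number of nodes with $j$ untested features is at most

$$\min\big(2^{n-j},\,k2^{|\mathbf U_i|}\big).$$

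Since $n-j\le|\mathbf V_{i-1}|$, this is at most $k2^\omega$, and hence $S\le kn2^\omega$. Since $|\mathbf U_i|\le j+\beta$, equation (5) with $\gamma=k2^\beta$ and $\delta=1$ gives $S=O(\sqrt{k2^{n+\beta}})$.

*Time.* Lemma 1 accounts for the inference calls. The algorithm makes $O(S)$ recursive calls. Each cache is kept as a balanced search tree on at most $2^n$ disjoint intervals, so an access costs $O(n)$. A call that returns a sink takes $O(k)$ operations, and any other call takes $O(1)$ operations besides its cache accesses and subcalls.

*Comparison of directions.* Sort the instantiations $\mathbf v$ of $\mathbf V_i$ by $\mathrm{dir}(\mu_i(\mathbf v))$. Each of the $f_i$ functions $F(\mathbf u,\cdot)$ changes value at most $k-1$ times along this list. If none of them changes between two consecutive instantiations, those instantiations give the same function $F(\cdot,\mathbf v)$. Hence $b_i\le(k-1)f_i+1$. □

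## References

Bahar, R. I.; Frohm, E. A.; Gaona, C. M.; Hachtel, G. D.; Macii, E.; Pardo, A.; and Somenzi, F. 1997. Algebraic decision diagrams and their applications. *Formal Methods in System Design* 10(2–3):171–206.

Bryant, R. E. 1986. Graph-based algorithms for Boolean function manipulation. *IEEE Transactions on Computers* C-35:677–691.

Chan, H., and Darwiche, A. 2003. Reasoning about Bayesian network classifiers. In *Proceedings of UAI*, 107–115.

Edelsbrunner, H. 1987. *Algorithms in Combinatorial Geometry*. Springer.

Hosaka, K.; Takenaga, Y.; Kaneda, T.; and Yajima, S. 1997. Size of ordered binary decision diagrams representing threshold functions. *Theoretical Computer Science* 180:47–60.

Oxley, J. 2011. *Matroid Theory*. Oxford University Press, second edition.

Pearl, J. 1988. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Schützenberger, M. P. 1961. On the definition of a family of automata. *Information and Control* 4:245–270.

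Shih, A.; Choi, A.; and Darwiche, A. 2018. A symbolic approach to explaining Bayesian network classifiers. In *Proceedings of IJCAI*.

Shih, A.; Choi, A.; and Darwiche, A. 2019. Compiling Bayesian network classifiers into decision graphs. In *Proceedings of AAAI*, 7966–7974.

Takenaga, Y.; Kaneda, T.; and Yajima, S. 1996. Variable ordering and the size of ordered binary decision diagrams representing threshold functions. *RIMS Kôkyûroku* 943:45–55.

Zhang, Y., and Darwiche, A. 2026. Scaling the explanation of multi-class Bayesian network classifiers. arXiv:2603.14594.
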